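# The Price of Online Data Release under Sequence Information Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mechanism that publishes a stream in real time must commit to each output before it sees the remaining data. We determine the worst-case privacy cost of this constraint, up to absolute constants. We allow any finite-alphabet stream that does not react to the releases, and any distortion with values in $[0,1]$. Suppose an offline mechanism satisfies $\epsilon$-Sequence Information Privacy (SIP), with $\epsilon\ge1$. For every sufficiently small $\eta>0$, an online mechanism matches its expected average distortion to within $\eta$ using the pure budget
$$O\big(\epsilon^2\log(1/\eta)+\epsilon\log^3(1/\eta)\big),$$
whatever the length, alphabets and correlations. Both terms are necessary for some long streams over large alphabets. We extend this tight law to every $\epsilon>0$ and every number of batches. If the offline mechanism is locally differentially private, the online mechanism needs no prior. Under mutual information privacy, the corresponding price for $\epsilon\ge1$ is $\Theta(\epsilon^2/\eta)$. The results are information-theoretic and do not claim computational efficiency.

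## I. Introduction

Location traces, click streams and sensor readings are usually published while they are being generated. Their entries are correlated, so a privacy guarantee should cover the whole sequence. Jiang, Li and Tandon [1] proposed Sequence Information Privacy (SIP) for this purpose. It bounds the ratio between an observer's posterior and prior beliefs about the entire stream. They proved composition theorems and designed mechanisms that spend a separate budget on each symbol or batch.

In their experiments, utility improves with the batch size. The limit of this trend is the *offline* mechanism, which treats the whole stream as one batch. This raises a question that composition does not answer: **how much more must an online mechanism reveal to be as useful as an offline one?**

A natural online strategy predicts the rest of the stream in each round and runs the offline mechanism on the prediction. This preserves expected utility, but its budget can grow linearly with the number of rounds. We show that an arbitrarily small slack in distortion removes all dependence on the number of rounds. The price that remains is quadratic in the offline budget.

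The quadratic loss has a simple cause. Suppose each round must recommend an item that has passed every test so far. An offline mechanism names one item that passes all the tests. An online mechanism must keep replacing its choice, and each replacement reveals that a new item passed all the earlier tests. An offline disclosure of $\epsilon$ nats thus becomes about $\epsilon$ disclosures of that size. Our upper bound shows that, at fixed slack, no source is worse.

The paper makes three contributions.

- **A tight law.** We determine the worst-case online budget as a function of the offline budget, a sufficiently small distortion slack, and the number of batches (Theorem 1). The lower bounds hold against all online mechanisms.
- **A general mechanism.** We simulate any finite-output $\epsilon$-SIP channel online, reproducing its output law given the current prefix to a prescribed accuracy (Theorem 4). For a locally differentially private benchmark and a given distortion, the prior can be eliminated (Theorem 2). This addresses a direction proposed in [1].
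- **A separation between privacy notions.** For $\epsilon\ge1$ we also determine the price under mutual information privacy (Theorem 3). On long streams it grows as $1/\eta$, whereas the price under SIP is polylogarithmic in $1/\eta$.

## II. System and Threat Model

### A. System Setup

The stream $X=(X_1,\dots,X_\tau)$ arrives in $\tau$ rounds. It has an arbitrary prior with finite support $\Omega$, and it is not influenced by the releases. We write $X_1^t$ for its prefix.

**Release settings:** For instantaneous release of $T$ symbols, $\tau=T$. For batches of size $w$, $X_t$ is the $t$-th batch and $\tau=T/w$.

**Mechanisms:** An *offline* mechanism is any channel from $X$ to $Y=(Y_1,\dots,Y_\tau)$, with finite output alphabets. It is *online* if, for each $t$, the law of $Y_1^t$ given $X=x$ depends only on $x_1^t$.

**Utility:** An *instance* consists of a prior and distortion functions $d_t(x_1^t,y_t)\in[0,1]$. The input and output alphabets may differ. Define
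$$D_x(\mathcal M)=\frac1\tau\sum_{t=1}^\tau E[d_t(x_1^t,Y_t)\mid X=x],\qquad D(\mathcal M)=E[D_X(\mathcal M)].$$

Logarithms are natural. The constants $c,C$ and those implicit in $\lesssim,\gtrsim,\asymp$ are absolute. We put $\bar\epsilon=\min\{1,\epsilon\}$, and $\mathrm{TV}$ denotes total variation distance.

### B. Adversary Model

The adversary is passive. It knows the prior and the mechanism, and it observes every release. Privacy always refers to the complete output sequence.

## III. Privacy Definitions and Comparison with Existing Results

### A. The Price of Online Release

**Definition 1.** A mechanism satisfies $\epsilon$-SIP [1] if
$$e^{-\epsilon}\le \frac{\Pr(X=x\mid Y=y)}{\Pr(X=x)}\le e^{\epsilon}$$
for all $x\in\Omega$ and all possible $y$. It satisfies $\epsilon$-local differential privacy (LDP) if $\Pr(y\mid x)\le e^\epsilon\Pr(y\mid x')$ for all $x,x'\in\Omega$ and all $y$. It satisfies $\epsilon$-mutual information privacy (MIP) if $I(X;Y)\le\epsilon$.

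By [1, Theorem 3], $\epsilon$-LDP implies $\epsilon$-SIP under every prior on $\Omega$, and $\epsilon$-SIP implies $2\epsilon$-LDP. Also, $\epsilon$-SIP implies
$$I(X;Y)\le\min\{\epsilon,2\epsilon^2\}\le2\epsilon\bar\epsilon. \tag{1}$$
The bound $\epsilon$ is immediate. For the other, let $L$ be the ratio in Definition 1. Under the product of the marginals, $E[L\log L]\le E[(L-1)\log L]\le\epsilon(e^\epsilon-1)$.

**Definition 2.** The *price* $\Pi(\epsilon,\eta,\tau)$ is the infimum of all $\epsilon'$ with the following property. For every $\tau$-round instance and every offline $\epsilon$-SIP mechanism $\mathcal M$, some online $\epsilon'$-SIP mechanism $\mathcal M'$ has $D(\mathcal M')\le D(\mathcal M)+\eta$. Define $\Pi_{\rm MIP}$ in the same way, with MIP in both places.

For $0\le\eta\le\bar\epsilon/e$, put
$$\lambda=\log(\bar\epsilon/\eta)\in[1,\infty],\qquad k=\min\{\lceil\lambda\rceil,\tau\},\qquad n=\lfloor\tau/k\rfloor,$$
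$$G=k\,\epsilon\bar\epsilon\,\Big(\min\{n,\epsilon\}+\min\{\log 2n,\lambda\}^2\Big). \tag{2}$$

**Theorem 1.** There is an absolute constant $c_0>0$ such that, for all $\epsilon>0$, $\tau\ge1$ and $0\le\eta\le c_0\bar\epsilon$,
$$\Pi(\epsilon,\eta,\tau)\asymp G+\sqrt G .$$

The same budget suffices without a prior when the benchmark is locally private.

**Theorem 2.** Fix a finite set $\Omega$ of streams, distortions $d_t\in[0,1]$, an offline $\epsilon$-LDP mechanism $\mathcal M$ on $\Omega$, and $0\le\eta\le\bar\epsilon/e$. Some online $C(G+\sqrt G)$-LDP mechanism $\mathcal M'$ satisfies
$$D_x(\mathcal M')\le D_x(\mathcal M)+\eta\qquad\text{for every }x\in\Omega.$$

Average-case privacy has a different price.

**Theorem 3.** For $\epsilon\ge1$, $\tau\ge1$ and $0\le\eta\le2^{-16}$,
$$\Pi_{\rm MIP}(\epsilon,\eta,\tau)\asymp\epsilon\min\{\tau,\epsilon/\eta\}.$$

**Table I. Order of the worst-case online budget, for $\eta$ as in Theorems 1 and 3.** Constants in the first row depend on $\eta$.

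| Regime | SIP | MIP |
|---|---|---|
| $\epsilon\ge1$, fixed $\eta>0$ | $\epsilon\min\{\epsilon,\tau\}$ | $\epsilon\min\{\epsilon,\tau\}$ |
| $\epsilon\ge1$, $\tau\to\infty$ | $\epsilon^2\lambda+\epsilon\lambda^3$ | $\epsilon^2/\eta$ |
| $\epsilon\ge1$, $\eta=0$ | $\epsilon\tau$ | $\epsilon\tau$ |
| $\epsilon<1$, $\tau\to\infty$ | $\epsilon\lambda^{3/2}+\epsilon^2\lambda^3$ | not treated |

The first row gives the worst-case value of batching. At fixed slack, batching lowers the order of the price only when there are fewer than about $\epsilon$ batches.

### B. Comparison with Existing Results

**Per-round budgets:** The pure guarantee in [1] adds up bounds $\epsilon_t$ on the log-change of the posterior in each round. This accounting cannot attain Theorem 1. Take independent uniform signs with Hamming distortion. The channel $\Pr(y\mid x)=2^{-\tau}(1+\frac12\operatorname{sgn}\langle x,y\rangle)$ is $1$-SIP and has distortion at most $\frac12-c/\sqrt\tau$. Per-round bounds force distortion at least $\frac12-\sum_t\epsilon_t/(2\tau)$. At $\eta=c/(2\sqrt\tau)$ they therefore need a total budget of order $1/\eta$. Similar savings over composition are known for randomized response, both offline [2] and online [3].

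**Differential privacy:** In the central model, continual release can have polynomially larger error than a single release [4], and online queries can be much harder than offline queries [5]. Recent positive results cover linear queries to a fixed dataset [6], [7] and monotone streaming statistics [8]. These works protect one record among many. We protect the entire stream and allow every bounded distortion.

**Information-theoretic approaches:** The least online mutual information at distortion $D$ is the nonanticipative rate-distortion function $R^{\rm na}(D)$ [9]. Its gap to Shannon's function $R(D)$ has been bounded for stationary Gaussian sources [10] and binary Markov sources [11]. With both measured in total nats, Theorem 3 gives
$$R^{\rm na}(D+\eta)\le C\max\{1,R(D)\}^2/\eta$$
for every instance and small $\eta$. This is tight in the worst case.

We know of no earlier result giving the quadratic law or its tight dependence on the slack. The standard tools in our proofs are credited where they are used.

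## IV. Utility-Privacy Tradeoff: An Online Mechanism

### A. Problem Formulation

Let $V$ be the output of an offline channel, and let $P_t$ be its conditional law given $X_1^t$. We want to publish a sample from each $P_t$ while revealing little through the sequence of samples.

**Theorem 4.** Let $V$ be the finite-valued output of an $\epsilon$-SIP channel, and let $0\le\eta\le\bar\epsilon/e$. Some online $C(G+\sqrt G)$-LDP mechanism releases $V_1,\dots,V_\tau$ with
$$E\,\mathrm{TV}\big(\operatorname{Law}(V_t\mid X),P_t\big)\le\eta\qquad\text{for every }t.$$

To obtain the upper bound in Theorem 1, let $V$ be the whole offline output and publish the $t$-th coordinate of $V_t$ in round $t$. The expected distortion of each round changes by at most $\eta$.

The lemmas below are proved in Appendices A–C, and Theorem 4 in Appendix D.

### B. Model Simplification

Two reductions remove the horizon and the alphabet. The second is rejection-sampling compression of a local randomizer, in the manner of [12], [13].

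**Lemma 1.** For $\delta>0$, one can retain a fixed set of at most $1+I(X;V)/\delta^2$ rounds, including round 1, so that $E\,\mathrm{TV}(P_t,P_s)\le\delta$ whenever $s$ is the last retained round up to $t$.

**Lemma 2.** If $V$ is $\epsilon$-SIP, there are a random list $S=(S_1,\dots,S_M)$ independent of $X$ and a random index $K$ such that $(X,S_K)$ has the law of $(X,V)$ and $\log M\lesssim1+\epsilon$.

We repeat the previous release in every discarded round. Renumber the retained rounds $1,\dots,m$, and let $\mathcal F_t$ denote the data seen by retained round $t$.

### C. Selection by a Private Coin

Two samples from a nearby distribution suffice for exact sampling. The following elementary identity also underlies tournament sampling [14].

**Lemma 3.** Let $q(\cdot)$ and $q(\cdot)r(\cdot)$ be distributions, with $|r(i)-r(j)|\le1$ for all $i,j$. Draw $A^1,A^2$ independently from $q$, and then a sign $B$ with conditional mean $r(A^1)-r(A^2)$. Output $A^1$ if $B=1$ and $A^2$ otherwise. The output has law $q(\cdot)r(\cdot)$.

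We therefore need private coins with a moving bias. We use the binary tree of [15], [16]. Let $\ell$ be the least positive integer with $2^{\ell-1}\ge m/k$.

- A round $t$ divisible by $2^{\ell-1}$ is a *root*, with parent $p(t)=0$. There are at most $k$ roots.
- Any other round has *level* $j$, where $2^j$ is the largest power of two dividing $t$. Its parent is $p(t)=t-2^j$.

There are $\ell-1$ levels, and the intervals $(p(t),t]$ of one level are disjoint. The set $\operatorname{ch}(t)$ of positive terms in $t,p(t),p(p(t)),\dots$ has at most $\ell$ elements. For a real sequence $h$ with $h_0=0$, define its *energy*
$$\mathcal E(h)=\sum_{t=1}^m(h_t-h_{p(t)})^2.$$

**Lemma 4.** Fix $E_0>0$ and put $\mu=10\sqrt{\ell E_0}$. On the set of sequences with $|h_t|\le1/10$ and $\mathcal E(h)\le E_0$, some online $C(\mu+\mu^2)$-LDP mechanism releases signs $B_t$ with $E[B_t]=h_t$ exactly.

The proof runs a tilted Gaussian randomizer, of the type used in [17], one coordinate at a time.

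### D. The Ticket Race Mechanism

For small $\epsilon$, one pair of candidates serves the entire stream. For large $\epsilon$ the target moves far, and the candidates must be replaced. Each replacement can reveal about $\epsilon$ nats, so the main task is to make replacements rare.

Let $K$ be any finite-valued channel output, and put $Q_t(i)=\Pr(K=i\mid\mathcal F_t)$. This is a martingale for each $i$.

**Tickets:** In round 1, issue a ticket for each $i$ with $Q_1(i)>0$. A ticket for $i$ issued in round $s$ has *weight* $\omega=Q_s(i)$ and *ratio* $R_t=Q_t(i)/\omega$. It expires in the first round $\sigma>s$ in which
$$|R_\sigma-1|>\tfrac1{25}\qquad\text{or}\qquad\sum_{t:\ s\le p(t)<t\le\sigma}(R_t-R_{p(t)})^2>\ell. \tag{3}$$
It is alive for $s\le t<\sigma$. A successor is issued in round $\sigma$ if $Q_\sigma(i)>0$.

Let $b_t$ be the weight issued in round $t$, let $W=\sum_tb_t$, and let $Z_t$ be the weight alive in round $t$. The live tickets satisfy $\sum\omega R_t=1$, so $25/26\le Z_t\le25/24$.

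**Races:** Divide the rounds into *epochs*. An epoch starting at $s$ continues through $t$ as long as $b_{s+1}+\dots+b_t\le1/4$. In each epoch, every ticket draws a fresh exponential clock, with rate equal to its weight, in the first round of that epoch in which it is alive. The *leader* is the live ticket with the smallest clock. Given $X$, a live ticket leads with probability $\omega/Z_t$. Such races are standard in channel simulation [18].

Run two independent races. Let $A_t=(A_t^1,A_t^2)$ be the symbols of their leaders and $R_t^1,R_t^2$ their ratios. Put
$$h_t=Z_t(R_t^1-R_t^2),\qquad\text{so that }|h_t|\le1/12. \tag{4}$$
By Lemma 3, choosing between the leaders with a coin of mean $h_t$ gives an exact sample from $Q_t$.

A *segment* is a maximal interval on which the epoch and both leaders are constant. Let $N$ be the number of segments.

**Lemma 5.** With $H$ denoting entropy:

(a) $E\big[\sum_{u\ge t}b_u\mid\mathcal F_t\big]\le1+CH(Q_t)$.

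(b) $E[N\mid X]\le8(1+4W)$, and $\Pr(N>2z\mid X)\le4^{1+4W}(3/4)^z$ for $z>0$.

(c) $\mathcal E(h)\le k+C\ell(N+W)$.

> **Algorithm 1: Online simulation for large budgets**
>
> 1. Draw the list $S$ of Lemma 2 and condition on it. Fix limits $N_0\asymp\epsilon k$ and $E_0\asymp\epsilon k\ell$.
> 2. In each retained round, update the tickets and races, and compute $A_t$ and $h_t$.
> 3. Abort as soon as the number of segments exceeds $N_0$ or the accumulated energy exceeds $E_0-\ell$. From that round on, use $A_t=A_{t-1}$ and $h_t=0$.
> 4. Feed $h_t$ to the coin of Lemma 4. Release $S_{A_t^1}$ if $B_t=1$, and $S_{A_t^2}$ otherwise.
>
> With probability $\eta/3$, decided in advance, replace the whole of $(A,B)$ by the data-independent sample specified in Appendix D.

Entropy limits the number of segments to $O(\epsilon k)$. Each segment costs $O(\epsilon)$ for its candidates and $O(\ell^2)$ for its timing and coins. These are the two terms of (2).

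## V. Utility-Privacy Tradeoff: Matching Lower Bounds

In this section we use payoffs $u_t=1-2d_t\in[-1,1]$, and write $U$ for the expected average payoff. Proofs are in Appendices F and G.

**Definition 3.** An instance is *$(\epsilon,\alpha,I_0)$-hard* if:

1. some offline $\epsilon$-LDP mechanism has $U\ge\alpha$;
2. every constant mechanism has $U\ge0$;
3. every online mechanism with $I(X;Y)\le I_0$ has $U\le\alpha/4$.

### A. Two Hard Sources

The first source is the testing example from the introduction.

**Lemma 6.** For $\epsilon\ge4096$ and $1\le n'\le\epsilon/4$, some $n'$-round instance is $(\epsilon,\frac12,\epsilon n'/4096)$-hard.

The second shows that the cost of the tree is unavoidable. It uses the Hilbert matrix, the classical witness that triangular truncation has logarithmic norm [19].

**Lemma 7.** For $\epsilon>0$ and $n'\ge1$, some $n'$-round instance is $\big(\epsilon,\ \bar\epsilon/(18\sqrt{n'}),\ c\,\epsilon\bar\epsilon\log^2 2n'\big)$-hard.

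### B. Amplification by a Hidden Stopping Time

Repeat a hard instance for a geometrically distributed number of phases. The offline mechanism serves only the last active phase. An online mechanism cannot tell which phase is last, so it must pay for many of them.

**Lemma 8.** Suppose an $n'$-round instance is $(\epsilon,\alpha,I_0)$-hard, $kn'\le\tau$ and $\eta<2^{-k}\alpha/8$. Then
$$\Pi(\epsilon,\eta,\tau)\ge\max\big\{kI_0/8,\ \sqrt{kI_0/8}\big\}.$$

*Proof of the lower bound in Theorem 1.* Apply Lemma 7 with $n'=\min\{n,\lceil e^{\lambda/4}\rceil\}$. If $\epsilon\ge4096$, also apply Lemma 6 with $n'=\min\{n,\lfloor\epsilon/4\rfloor\}$.

For $\eta>0$, both instances satisfy $2^{-k}\alpha\gtrsim\bar\epsilon\,e^{-(\log2+1/8)\lambda}$. Since $\log2+1/8<1$, the hypothesis of Lemma 8 holds when $c_0$ is small enough. It holds trivially for $\eta=0$.

The two values of $kI_0$ have the orders of the two terms of (2). For $\epsilon<4096$, the first term of (2) is at most a constant times the second. Hence $\Pi\gtrsim G+\sqrt G$. ∎

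## VI. Conclusion and Future Work

For finite streams and bounded distortion, we determined the worst-case price of online release under SIP up to absolute constants. At fixed small slack and $\epsilon\ge1$, the price on long streams is quadratic in $\epsilon$. Under SIP, its dependence on the inverse slack is only polylogarithmic.

Two questions remain open. First, our mechanism computes conditional probabilities over $e^{O(1+\epsilon)}$ candidates, and Theorem 2 uses a minimax argument. Efficient versions for structured sources would be valuable. Second, our hard instances use output alphabets exponential in $\epsilon$, and we have not characterized the sources and distortions for which the price is smaller.

## Appendix A. Proofs of Lemmas 1–3

*Lemma 1.* The sequence $I_t=I(X_1^t;V)$ is nondecreasing and at most $I(X;V)$. Retain the first round at each value of $\lfloor I_t/\delta^2\rfloor$. Then $E\,\mathrm{KL}(P_t\|P_s)=I_t-I_s<\delta^2$. Apply the inequalities of Pinsker and Jensen. ∎

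*Lemma 2.* Let $q$ be the law of $V$, and put $\gamma=e^{-\epsilon}/2$. Then $L_x(v)=\Pr(v\mid x)/q(v)$ lies in $[2\gamma,1/(2\gamma)]$. Set
$$M=1+\lceil\gamma^{-1}\log\gamma^{-1}\rceil,\qquad\beta=1-\gamma^{1/(M-1)}\le\gamma.$$
Draw the $S_i$ independently from $q$. Accept each $i<M$ independently with probability $\beta(L_x(S_i)-\gamma)/(1-\gamma)\in[0,1]$. Let $K$ be the first accepted index, or $M$ if there is none.

Averaged over the list, each trial succeeds with probability $\beta$, so all fail with probability $\gamma$. Given $X=x$, the law of $S_K$ is therefore $q(L_x-\gamma)+\gamma q=qL_x$. ∎

*Lemma 3.* Since $E[r(A^2)]=1$, symmetry shows that the output is $i$ with probability
$$2q(i)\,E\big[\tfrac12(1+r(i)-r(A^2))\big]=q(i)r(i).\qquad∎$$

## Appendix B. Proof of Lemma 4

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Put $a=\max\{1,\mu\}$, $\theta=\frac12\min\{1,\mu\}$, and
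$$F(z)=1-\theta+\theta\,\frac{\mathbf 1\{a\le z\le2a\}}{\Phi(2a)-\Phi(a)}.$$
This is a probability density relative to the standard normal law.

**Calibration.** For jointly normal standard variables $g,g_*$ with correlation $\rho$, define
$$\Psi(\rho)=E[\operatorname{sgn}(g)F(g_*)]=\theta\,E\Big[2\Phi\Big(\frac{\rho g_*}{\sqrt{1-\rho^2}}\Big)-1\ \Big|\ a\le g_*\le2a\Big].$$
The function $\Psi$ is odd. For $|\rho|\le1/(2a)$, the argument of $\Phi$ has modulus at most $2/\sqrt3$, so
$$\Psi'(\rho)\ge2\theta a\,\varphi(2/\sqrt3)\ge\mu/5.$$
Thus $\Psi^{-1}$ is defined and $(5/\mu)$-Lipschitz on $|h|\le\min\{1,\mu\}/10$. Every admissible $h_t$ lies in this interval, because Cauchy–Schwarz along $\operatorname{ch}(t)$ gives $|h_t|\le\sqrt{\ell E_0}=\mu/10$.

Set $\rho_t=\Psi^{-1}(h_t)$ and
$$v_t=\sqrt\ell\,(\rho_t-\rho_{p(t)}). \tag{5}$$
Then $\|v\|^2\le25\ell E_0/\mu^2=1/4$.

**Construction.** Under a reference law, let all $\xi_t$, $\zeta_t$ and $\xi_*$ be independent standard normals. Define
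$$g_t=\frac1{\sqrt\ell}\Big(\sum_{s\in\operatorname{ch}(t)}\xi_s+\sqrt{\ell-|\operatorname{ch}(t)|}\;\zeta_t\Big),\qquad B_t=\operatorname{sgn}g_t, \tag{6}$$
and $g_*=\langle v,\xi\rangle+\sqrt{1-\|v\|^2}\,\xi_*$. The variables $g_t$ and $g_*$ are standard normal, and their correlation telescopes to $\rho_t$. The mechanism uses the law with density $F(g_*)$ relative to the reference law. Under it, $E[B_t]=\Psi(\rho_t)=h_t$.

**Causality.** The relative density of $(\xi_1^t,\zeta_1^t)$ is
$$\int F\Big(\sum_{s\le t}v_s\xi_s+z\Big(1-\sum_{s\le t}v_s^2\Big)^{1/2}\Big)\varphi(z)\,dz.$$
It depends on $h$ only through $h_1^t$, so these variables can be sampled online.

**Privacy.** The map (6) does not involve $h$. Every density lies between $1-\theta$ and $1+\theta/(a\varphi(2a))$. The logarithm of the ratio of these bounds is $O(\mu)$ for $\mu\le1$ and $O(\mu^2)$ for $\mu\ge1$. ∎

## Appendix C. Proof of Lemma 5

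**(a)** Put $f(r)=r\log r-r+1$ and $\Delta(r,r')=r\log(r/r')-r+r'$, with $\Delta(0,0)=0$. Both are nonnegative.

Consider a ticket for $i$ issued at the stopping time $s$, and condition on $\mathcal F_s$. Set $\sigma=\infty$ if it never expires. The stopped ratio $\bar R_t=R_{t\wedge\sigma}$, $t\ge s$, is a nonnegative martingale starting at 1. Write $R^*=\bar R_m$. The successor's weight is $\omega R^*\mathbf 1\{\sigma\le m\}$. There are two kinds of expiry.

- *Expiry with $|R^*-1|>1/25$.* Here $R^*\le Cf(R^*)$.
- *Expiry with $|R^*-1|\le1/25$.* All the ratios up to $\sigma$ lie in $[24/25,26/25]$, where $\Delta(r,r')\ge(r-r')^2/3$. By (3),
$$\Sigma:=\sum_{t:\,p(t)\ge s}\Delta(\bar R_t,\bar R_{p(t)})\ge\ell/3.$$

The martingale property gives $E\Delta(\bar R_t,\bar R_{p(t)})=Ef(\bar R_t)-Ef(\bar R_{p(t)})$. The intervals of one level are disjoint and $Ef(\bar R_t)$ is nondecreasing, so $E\Sigma\le\ell\,Ef(R^*)$. The second kind of expiry thus has probability at most $3Ef(R^*)$.

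Put $\phi(z)=z\log z$. Combining the two cases, the successor's expected weight is at most
$$C\omega\,E[f(R^*)\mid\mathcal F_s]=C\,E\big[\phi(Q_{\sigma\wedge m}(i))-\phi(Q_s(i))\mid\mathcal F_s\big]. \tag{7}$$

Now fix $t$, and let $s_1$ be the first round from $t$ on in which a ticket for $i$ is issued, or $\infty$ if there is none. By optional stopping, that ticket's expected weight given $\mathcal F_t$ is at most $Q_t(i)$. Summing (7) over successive tickets bounds the expected weight of all later ones by
$$C\,E\big[\phi(Q_m(i))-\phi(Q_{s_1\wedge m}(i))\mid\mathcal F_t\big]\le-C\phi(Q_t(i)).$$
Here we used that $\phi\le0$ on $[0,1]$ and that $\phi(Q_u(i))$ is a submartingale. The sum also telescopes when $Q_u(i)$ reaches zero, since it then stays zero. Summing over $i$ proves (a).

**(b)** Given $X$, all tickets and epochs are fixed, and there are at most $1+4W$ epochs. Call a ticket *permanent* in an epoch if it is alive throughout it.

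The permanent tickets are those alive in the last round, except those issued after the first round. Their weight is therefore at least $25/26-1/4$. All the tickets of the epoch together weigh at most $25/24+1/4$. So permanent tickets carry more than half of the weight.

In one race, order the epoch's tickets by their clocks, and let $\Gamma$ be the rank of the first permanent ticket. By memorylessness, $\Pr(\Gamma>j)\le2^{-j}$. Hence $E\Gamma\le2$ and $E(4/3)^\Gamma\le2$.

Only the first $\Gamma$ tickets can lead. Every change of leader coincides with the issue of the new leader or the expiry of the old one. There are thus at most $2\Gamma-1$ changes within the epoch. Consequently $N\le2\sum\Gamma$, where the sum has at most $2(1+4W)$ independent terms. Taking expectations, and applying Markov's inequality to $(4/3)^{\sum\Gamma}$, proves (b).

**(c)** The roots contribute at most $k$. Let $t$ be a non-root.

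If $p(t)$ and $t$ are not in a common segment, which includes the case $p(t)=0$, then $(p(t),t]$ contains the first round of a segment. There are at most $N$ such terms per level, each at most 1.

Otherwise, (4) gives
$$(h_t-h_{p(t)})^2\lesssim(R_t^1-R_{p(t)}^1)^2+(R_t^2-R_{p(t)}^2)^2+|Z_t-Z_{p(t)}|.$$
Both leaders are alive throughout the segment, so by (3) the first two terms sum to at most $2\ell$ per segment. Each weight enters $Z$ once and leaves at most once, so the last term sums to at most $2W$ per level. ∎

## Appendix D. Proof of Theorem 4

We use two elementary facts.

**Tail bound** (a form of Garsia's lemma [20]). If $a_t\ge0$ is adapted and $E[\sum_{u\ge t}a_u\mid\mathcal F_t]\le\kappa$ for all $t$, then
$$\Pr\Big(\sum_ta_t>2\kappa j\Big)\le2^{-j}\qquad(j=0,1,2,\dots). \tag{8}$$
Indeed, suppose the partial sum first exceeds $2\kappa j$ in round $t$. Exceeding $2\kappa(j+1)$ then requires $\sum_{u\ge t}a_u>2\kappa$, which has conditional probability at most $1/2$.

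**Truncation.** If $|h_t|\le b$ and $\tilde h_t=h_t\mathbf 1\{t<\sigma\}$, then
$$\mathcal E(\tilde h)\le\sum_{t<\sigma}(h_t-h_{p(t)})^2+\ell b^2, \tag{9}$$
since at most one interval of each level contains $\sigma$.

Apply Lemma 1 with $\delta=\eta/3$, retaining all rounds if $\eta=0$. By (1), $m\le\min\{\tau,\,1+18\max\{1,\epsilon\}e^{2\lambda}\}$. Since $\tau<2kn$,
$$\ell\lesssim\min\{\log2n,\lambda\}+\log(1+\epsilon). \tag{10}$$

**Case 1: $\epsilon\le1/30$.** Let $q$ be the law of $V$. Draw $A^1,A^2$ from $q$ once, independently of each other and of $X$. Put $r_t=P_t/q\in[e^{-\epsilon},e^\epsilon]$ and $h_t=r_t(A^1)-r_t(A^2)$. Given the pair, $h$ is a martingale with $h_0=0$ and $|h_t|\le b:=3\epsilon$.

Fix a level and a round $t$. At most one energy term of that level has $p(u)<t\le u$, and it is at most $4b^2$. By orthogonality of martingale increments, the terms with $p(u)\ge t$ have total conditional expectation at most $b^2$. So (8) applies to the non-root terms with $\kappa=5\ell b^2$. Taking $j=4k$ and adding the roots gives
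$$\Pr\big(\mathcal E(h)>41k\ell b^2\big)\le16^{-k}.$$
If $k=\lceil\lambda\rceil$, this is at most $e^{-\lambda}/5$. If $k=\tau$, every round is a root and the event is impossible.

Set $h_t$ to zero from the first round in which the accumulated energy exceeds $41k\ell b^2$. By (9), Lemma 4 applies with $E_0=42k\ell b^2$. Use its coins to choose between $A^1$ and $A^2$.

By Lemma 3, truncation adds error at most $(b/2)e^{-\lambda}/5\le\eta/3$. The mechanism is $C(\mu+\mu^2)$-LDP, and $\mu^2\asymp k\ell^2\epsilon^2\lesssim G$ by (10).

**Case 2: $\epsilon>1/30$ and $n\le\max\{1,\epsilon\}$.** Sample independently from $P_t$ in each of the original $\tau$ rounds. This is exact and $2\epsilon\tau$-LDP, and $2\epsilon\tau\le4\epsilon kn\lesssim G$.

**Case 3: $\epsilon>1/30$ and $n>\max\{1,\epsilon\}$.** Now $k=\lceil\lambda\rceil$ and $\log(6/\eta)\lesssim k$. By (10), $G\gtrsim\epsilon k(\epsilon+\ell^2)$. Run Algorithm 1. Conditioning on $S$ leaves the prior unchanged, and $H(Q_t)\le\log M\lesssim\epsilon$.

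*Accuracy.* By Lemma 5(a) and (8), $W\le C\epsilon k$ except with probability $\eta/6$. By Lemma 5(b), for a suitable integer $N_0\asymp\epsilon k$, we also have $N\le N_0$ except with a further probability $\eta/6$. Lemma 5(c) then gives $\mathcal E(h)\le E_0-\ell$ for a suitable $E_0\asymp\epsilon k\ell$. We take $N_0\ge1$ and $E_0\ge\ell+1$, so that round 1 never aborts.

The abort probability is thus at most $\eta/3$. By (9), the coin always receives an admissible sequence. Given $X$, $S$ and the clocks, $B_t$ has mean (4) in every round before the abort.

Selection with mean (4) in all rounds would give an index with law $Q_t$. After averaging over $S$, it would give a release with law $P_t$. Discarding rounds, aborting and the data-independent replacement each add at most $\eta/3$ to the error.

*Privacy.* The sequence $A$ always lies in the set $\mathcal A$ of sequences of index pairs with at most $N_0$ constant runs. Put $z=2^{1-\ell}\le1$, so that $zm\le k$. Then
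$$|\mathcal A|\le M^{2N_0}\sum_{i\le N_0}\binom mi\le M^{2N_0}z^{-N_0}(1+z)^m,$$
and $\log|\mathcal A|\le N_0(2\log M+\ell)+k\lesssim\epsilon k(\epsilon+\ell)$.

Let $\nu$ be the law of the coins on the zero sequence, and let $\epsilon_c\lesssim\epsilon k\ell^2$ be their LDP parameter. The data-independent sample in Algorithm 1 draws $A$ uniformly from $\mathcal A$ and, independently, $B$ from $\nu$. For every $x\in\Omega$, $a\in\mathcal A$ and sign sequence $\mathbf b$,
$$\frac{\eta}{3|\mathcal A|}\,\nu(\mathbf b)\le\Pr(A=a,B=\mathbf b\mid X=x,S)\le e^{\epsilon_c}\nu(\mathbf b).$$
The release is a function of $(S,A,B)$, and $S$ is independent of $X$. Its LDP parameter is therefore at most
$$\epsilon_c+\log(3|\mathcal A|/\eta)\lesssim\epsilon k(\epsilon+\ell^2)\lesssim G.\qquad∎$$

## Appendix E. Proof of Theorem 2

Let $\mathcal C$ be the set of online $C(G+\sqrt G)$-LDP channels on $\Omega$, with the constant of Theorem 4. Causality and LDP are linear constraints, so $\mathcal C$ is compact and convex.

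Under every prior $P$ with support $\Omega$, $\mathcal M$ is $\epsilon$-SIP. Theorem 4 gives
$$\min_{\mathcal M'\in\mathcal C}\ \sum_xP(x)\big(D_x(\mathcal M')-D_x(\mathcal M)\big)\le\eta.$$
By continuity this holds for all priors on $\Omega$. The sum is affine in each of $P$ and $\mathcal M'$. The minimax theorem yields one $\mathcal M'$ that works for every prior, including the point masses. ∎

## Appendix F. Proofs of Lemmas 6 and 7

In this appendix we write $n$ for $n'$ and $I$ for $I(X;Y)$.

*Lemma 6.* Take $M=\lceil e^{\epsilon/2}\rceil$ items, and put $\beta=e^{-\epsilon/(4n)}\le1/e$. In each round, every item independently passes a test with probability $\beta$, and $X_t$ records the results. Let $\mathcal S_t$ be the set of items that passed tests $1,\dots,t$. The output is an item, and $u_t=\mathbf 1\{y_t\in\mathcal S_t\}$. Payoffs are nonnegative, so condition 2 holds.

**Offline.** Choose an item of $\mathcal S_n$ if there is one, and any item otherwise. Apply $M$-ary randomized response with budget $\epsilon$, and output the result in every round. The probability that it lies outside $\mathcal S_n$ is at most $\exp(-e^{\epsilon/4})+e^{-\epsilon/2}\le1/2$.

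**Online.** Let $F_t$ be the event that $Y_t\in\mathcal S_t$ and $Y_t\notin\{Y_1,\dots,Y_{t-1}\}$. Put $a_t=\Pr(F_t)$. If $Y_s\in\mathcal S_s$, then $F_t$ held in the round $t\le s$ when that item was first output. Later tests are independent of $(X_1^t,Y_1^t)$, so
$$nU\le\sum_t\sum_{s\ge t}a_t\beta^{s-t}\le2\sum_ta_t.$$
Since $a_t\le1$, it follows that $\sum_tta_t\ge\frac12(\sum_ta_t)^2\ge n^2U^2/8$.

Put $\psi=\log(1/\beta)\sum_tt\,\mathbf 1_{F_t}$. Under the product of the laws of $X$ and $Y$, and given $Y$, the nonempty events $F_t$ concern distinct items. They are independent and have probabilities $\beta^t$. Hence $E_\otimes e^\psi\le2^n$. The Donsker–Varadhan inequality gives
$$I\ge E\psi-\log E_\otimes e^\psi\ge\epsilon nU^2/32-n.$$
If $I\le\epsilon n/4096$ and $\epsilon\ge4096$, then $U\le1/8$. ∎

*Lemma 7.* Put $r=\lceil\epsilon\rceil$. Let the $X_t$ be independent and uniform on $\{\pm1\}^r$, and let the outputs lie in the same set.

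Define $\mathsf H_{ts}=1/(t-s+\frac12)$ for $1\le s,t\le n$. The numbers $1/(j+\frac12)$, $j\in\mathbb Z$, are the Fourier coefficients of $i\pi e^{-i\vartheta/2}$ on $(0,2\pi)$. Hence $\mathsf H$ has operator norm at most $\pi$.

Put $\Lambda_t=\sum_{s\le t}\mathsf H_{ts}$. Then $\Lambda_n\ge\log2n$ and, by concavity, $\Lambda_t\ge t\Lambda_n/n$. Use the payoffs
$$u_t=\frac1{r\Lambda_n}\sum_{s\le t}\mathsf H_{ts}\langle y_t,x_s\rangle\in[-1,1].$$
Constant mechanisms have expected payoff zero.

**Offline.** In each coordinate, take the majority of the $n$ signs, breaking ties at random. Apply randomized response with budget $\epsilon/r$, and output the resulting vector in every round.

A sum of $n$ independent signs has mean absolute value at least $\sqrt{n/3}$, by Hölder's inequality and its second and fourth moments. By symmetry, each output sign has correlation at least
$$\frac{\tanh(\epsilon/2r)}{\sqrt{3n}}\ge\frac{\bar\epsilon}{5\sqrt{3n}}$$
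with each input sign in its coordinate. The average of $\Lambda_t/\Lambda_n$ is at least $1/2$, so $U\ge\bar\epsilon/(18\sqrt n)$.

**Online.** For $s>t$ we have $E\langle Y_t,X_s\rangle=0$. In expectation, the sum in $u_t$ may therefore be extended to all $s$. Independence of the input signs and Pinsker's inequality give
$$E\big\|E[X\mid Y]\big\|^2\le2\sum_{s,j}I(X_{s,j};Y)\le2I.$$
Since $\|Y\|=\sqrt{nr}$,
$$U=\frac{E\langle Y,\mathsf H\,E[X\mid Y]\rangle}{nr\Lambda_n}\le\frac\pi{\Lambda_n}\sqrt{\frac{2I}{nr}}.$$
This is at most $\bar\epsilon/(72\sqrt n)$ when $I\le cr\bar\epsilon^2\Lambda_n^2$. Finally, $r\bar\epsilon^2\ge\epsilon\bar\epsilon$. ∎

## Appendix G. Proof of Lemma 8

**Padding.** An instance with $\tau'\le\tau$ rounds extends to $\tau$ rounds. Repeat each round $\lfloor\tau/\tau'\rfloor$ times without new data, and append rounds with payoff zero. An online mechanism for the longer instance gives one for the shorter instance by selecting a uniformly random copy of each round. This does not increase its leakage. Optimal payoffs are thus scaled by a common factor of at least $1/2$. A payoff gap $\gamma$ becomes a distortion gap of at least $\gamma/4$.

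**The instance.** Take independent copies $X^{(1)},\dots,X^{(k)}$ of the hard source. Independently draw $J\in\{1,\dots,k\}$ with $\Pr(J\ge j)=2^{1-j}$. Phase $j$ reveals the flag $\mathbf 1\{J\ge j\}$ in its first round and presents $X^{(j)}$ round by round. Its payoffs are those of the hard instance multiplied by $2^{j-k}\mathbf 1\{J\ge j\}$.

**Offline.** Apply the $\epsilon$-LDP mechanism to $X^{(J)}$ and play its output in every phase. This is $\epsilon$-LDP. Given $J>j$, the output is independent of $X^{(j)}$, so phase $j$ has nonnegative expected payoff by condition 2. Since $\Pr(J=j)\ge2^{-j}$, the average payoff is at least $2^{-k}\alpha$.

**Online.** Consider an online $\epsilon'$-SIP mechanism with $\epsilon'\le\max\{kI_0/8,\sqrt{kI_0/8}\}$. It is $2\epsilon'$-LDP, so it is $2\epsilon'$-SIP under the prior conditioned on $J=k$. Write $I^*$ for information under that prior, and $Y^{(j)}$ for the output in phase $j$. Independence of the copies and (1) give
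$$\sum_jI^*(X^{(j)};Y^{(j)})\le I^*(X;Y)\le8\epsilon'\min\{1,\epsilon'\}\le kI_0.$$

Under the conditioned prior, each channel from $X^{(j)}$ to $Y^{(j)}$ is online for the hard instance. Let $U_j$ be its payoff. By convexity of mutual information in the channel, the uniform mixture of these channels has information at most $I_0$. Hence $\frac1k\sum_jU_j\le\alpha/4$.

Through phase $j$, the stream has the same law given $J\ge j$ as given $J=k$. By causality, the payoff under the original prior is
$$\frac1k\sum_j2^{j-k}2^{1-j}U_j\le2^{-k}\alpha/2.$$
After padding, the distortion gap is at least $2^{-k}\alpha/8>\eta$. ∎

## Appendix H. Proof of Theorem 3

**Upper bound.** Let $V$ be the whole offline output, so $I(X;V)\le\epsilon$. Sampling $V_t$ from $P_t$ independently given $X$ is exact. It leaks at most $\sum_tI(X;V_t)\le\tau\epsilon$. It remains to achieve $C\epsilon^2/\eta$ for $\eta>0$.

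Apply Lemma 1 with $\delta=\eta/2$, so that $m\le1+4\epsilon/\eta^2$. Build the tree with $k=1$. Then $\ell^2\lesssim\log^2(\epsilon/\eta)\lesssim\epsilon/\eta$.

The strong functional representation lemma [18] provides a random variable $S$, independent of $X$, such that $V$ can be represented as a function of $(X,S)$ and, in bits,
$$H(V\mid S)\le I(X;V)+\log_2(I(X;V)+1)+4.$$
Thus $H(V\mid S)\le C_1\epsilon$ nats.

Put $\log M=2C_1\epsilon/\eta$. Given $S$, merge all values of $V$ with conditional probability below $1/M$ into one dummy symbol, and call the result $K$. It takes at most $M+1$ values, and $H(K\mid S)\le C_1\epsilon$. Markov's inequality for $-\log\Pr(V\mid S)$ gives $\Pr(K\ne V)\le\eta/2$.

Given $S$, run the two races for $K$ without aborting. Lemma 5 gives $E[W]\lesssim\epsilon$, $E[N]\lesssim\epsilon$ and $E[\mathcal E(h)]\lesssim\epsilon\ell$.

For the coins, put $\rho_t=\Phi^{-1}((1+h_t)/2)$ and define $v$ by (5). Draw the $\xi_t$ as independent normals with mean $v_t$ and variance 1, and use (6) with independent standard normals $\zeta_t$. Then $g_t$ has mean $\rho_t$ and variance 1, so $B_t$ has mean $h_t$. Since $|h_t|\le1/12$, we have $\|v\|^2\lesssim\ell\,\mathcal E(h)$.

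Select between the leaders as before, and decode the dummy symbol arbitrarily. The distortion increases by at most $\eta$.

The sequence $A$ has a prefix-free description that lists the pair and the length of each run. Comparing the law of $\xi$ with the standard Gaussian law, the leakage is at most
$$H(A\mid S)+I(X;\xi\mid A,S)\le E[N]\log\big((M+1)^2m\big)+\tfrac12E\|v\|^2\lesssim\frac{\epsilon^2}\eta+\epsilon\ell^2\lesssim\frac{\epsilon^2}\eta.$$

**Lower bound.** By monotonicity in $\eta$, we may assume $\eta>0$. Put $q=16\eta$, $\epsilon_0=\epsilon/q\ge4096$ and $n'=\min\{\tau,\lfloor\epsilon_0/4\rfloor\}$. Take the instance of Lemma 6 with budget $\epsilon_0$. Add to round 1 an independent flag that is on with probability $q$, and make all payoffs zero when it is off.

When the flag is on, the offline mechanism acts as in Lemma 6. Otherwise it outputs an independent sample with the same marginal law. By (1) it leaks at most $q\epsilon_0=\epsilon$, and its payoff is at least $q/2$.

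An online mechanism with $I(X;Y)\le\epsilon n'/4096$ has information at most $\epsilon_0n'/4096$ given that the flag is on. Its payoff is therefore at most $q/8$. After padding, the distortion gap is at least $3q/32>\eta$. Hence
$$\Pi_{\rm MIP}(\epsilon,\eta,\tau)\ge\epsilon n'/4096\gtrsim\epsilon\min\{\tau,\epsilon/\eta\}.\qquad∎$$
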